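# Worst-case bias of regression with random linear features

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, Rocks and Mehta found that the variance of ridgeless regression with random linear features diverges at the interpolation threshold. The bias, defined by averaging over training sets with the features held fixed, stays finite. We ask how large this bias can be for an arbitrary data distribution. We take $M$ i.i.d. inputs of norm at most one in $N_f$ dimensions, a linear teacher of norm one, and $N_p$ Gaussian features. We then maximize, over data distributions, the median over features of the squared bias. Up to absolute constants, the answer is $1/N_p+N_p/M$ when $N_p\le M$ and $N_f\ge 2N_p$. It is $1/M$ when $N_p>M$ or $N_p\ge N_f$. For $N_f\ge2M$, the worst-case bias is therefore U-shaped below the threshold, and then falls by a factor of order $M$ when a single feature is added. The peak comes from an exact law: at $N_p=M<N_f$, with a Gaussian teacher and noiseless labels, averaging over finitely many full-rank training sets leaves the distribution of the squared parameter error unchanged.

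## I. Introduction

The bias of a learning procedure is the error that remains after its predictions are averaged over training sets [1]. In the classical picture, it decreases as a model grows while the variance increases. Double descent [2] overturned the second half of this picture. Whether the first half survives depends on what is averaged. If the training inputs are held fixed, the bias diverges at the interpolation threshold [3, 4]. If the inputs and the random features are both averaged, it does not [5, 6].

Rocks and Mehta [7] argued for the textbook definition, which averages over the training set and holds the model fixed. For Gaussian inputs and random linear features, they found three regimes, according to which of $M$, $N_f$ and $N_p$ is smallest. Their bias is finite in every regime and on every boundary, and it never increases with $N_p$. Related decompositions are known for Gaussian inputs with general covariance [8].

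Which of these properties belong to the model, and which to the Gaussian data? The peak in the variance is known to be essentially distribution-free [9]. Existing results for arbitrary data average over the features with the training set fixed [10, 11], so they concern a different bias. We know of no earlier determination of the worst case of the textbook bias. Here we find it, at finite size, for bounded inputs and linear teachers.

Our lower bound builds on two earlier ideas. Pillai and Meng [12] showed that certain averages of dependent Cauchy variables are again Cauchy, by an identity of a type going back to Boole. Moisescu-Pareja and Dohmatob [13] showed that two groups of samples with very different scales create an extra peak in the error of this model. We use many scales.

### Summary of Major Results

All results concern Gaussian features, linear teachers and the ridgeless limit at fixed size.

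- If $N_p>M$ or $N_p\ge N_f$, the median squared bias is $O(1/M)$ for every bounded input distribution. This includes $N_p=M+1$, and the rate is optimal.
- If $N_p\le M$ and $N_f\ge2N_p$, the worst-case median squared bias has order $1/N_p+N_p/M$.
- For a Gaussian teacher and noiseless labels, a finite average of fits at $N_p=M<N_f$ has the same law of squared parameter error as a single fit.
- Consequently, in the units of Ref. [7], binary inputs have a squared bias of order $M$ at $N_p=M$ when $N_f/M\to\alpha_f>1$. At $N_p=M+1$ it is bounded in probability.

## II. Theoretical Setup

### A. Data Distribution (Teacher Model)

A training set $\mathcal D$ consists of $M$ independent copies of $(x,y)$, where $x\in\mathbb R^{N_f}$ and
$$y=x\cdot\beta+\varepsilon,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad |x|\le R .$$
Nothing else is assumed about $x$. We write $\Sigma=\mathbb E\,xx^T$, and collect the training inputs and labels in $X\in\mathbb R^{M\times N_f}$ and $\mathbf y\in\mathbb R^M$.

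### B. Model Architecture and Fitting Procedure

The matrix $W\in\mathbb R^{N_f\times N_p}$ has i.i.d. centered Gaussian entries and is independent of the data. With $Z=XW$, the student predicts $x\cdot\hat\beta$, where
$$\hat\beta=W\hat w,\qquad \hat w=(Z^TZ+\lambda I)^{-1}Z^T\mathbf y .$$

### C. Bias

As in Ref. [7], the training set is averaged first, with $W$ and $\beta$ fixed:
$$B_\lambda(W)=\mathbb E_x\big(x\cdot\mathbb E_{\mathcal D}\hat\beta-x\cdot\beta\big)^2,\qquad B(W)=\liminf_{\lambda\downarrow0}B_\lambda(W).$$
Label noise drops out by linearity, so we set $\varepsilon=0$ from now on. Since $|\hat w|\le|Z^+\mathbf y|$, the quantity $B$ is the squared bias of the pseudoinverse fit $Z^+\mathbf y$ whenever that fit has a mean. This is always so for finitely supported data.

To describe a typical feature matrix, we use the median and define
$$\mathcal B(M,N_f,N_p)=\sup_{\text{law of }x,\ \beta\neq0}\ \frac{\operatorname{median}_W B(W)}{R^2|\beta|^2}.$$
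The data distribution may depend on the three dimensions, but not on $W$.

## III. Analytic Expressions

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $M,N_f,N_p\ge1$.*

*(a) If $N_p>M$ or $N_p\ge N_f$, then*
$$\frac1{8M}\le\mathcal B\le\frac CM .$$
*More precisely, every data distribution of Sec. II satisfies $\mathbb E_W\sqrt B\le CR|\beta|/\sqrt M$. If $N_p\ge M+2$ or $N_p>N_f$, it also satisfies $\mathbb E_WB\le CR^2|\beta|^2/M$.*

*(b) If $N_p\le M$ and $N_p<N_f$, then*
$$c\Big(1-\frac{N_p}{N_f}\Big)\Big(\frac1{N_p}+\frac{N_p}M\Big)\le\mathcal B\le C\Big(\frac1{N_p}+\frac{N_p}M\Big).$$

For $N_f\ge2M$, this determines the whole curve up to constants:

| $N_p$ | $1$ | $\sqrt M$ | $M$ | $M+1$ and beyond |
|---|---|---|---|---|
| order of $\mathcal B$ | $1$ | $M^{-1/2}$ | $1$ | $M^{-1}$ |

An expression of the form $1/N_p+N_p/M$ is familiar as approximation error plus estimation error [14], with the second term read as variance. Here both terms are bias. The second term comes from the following identity.

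**Theorem 2.** *Let $N_p<N_f$, and let $\beta$ be a standard Gaussian vector independent of $W$. Let $X_1,\dots,X_n$ be fixed matrices with $N_f$ columns and rank exactly $N_p$, and put $\hat\beta_i=W(X_iW)^+X_i\beta$. For any fixed weights $\pi_i\ge0$ with sum one,*
$$\Big|\beta-\sum_i\pi_i\hat\beta_i\Big|^2\ \overset{d}{=}\ \chi^2_{N_f-N_p}\Big(1+\frac{\chi^2_{N_p}}{\chi^2_1}\Big),$$
*where the three chi-squared variables are independent.*

The right side does not depend on $n$, the weights or the training inputs.

## IV. Phase Transitions and Zero Modes of the Hessian

This section describes the mechanisms informally. The proofs are in the appendices.

At $N_p=M$, each training set produces a pole in $W$ where its Hessian $Z^TZ$ acquires a zero mode. These poles have codimension one and give Cauchy tails. Averaging $n$ fits divides each residue by $n$ but multiplies the number of poles by $n$. Theorem 2 says that the two effects cancel exactly.

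The same thing can happen at any $N_p<M$. If the input norms are widely separated, least squares effectively interpolates the $N_p$ largest inputs. A fraction of order $N_p/M$ of the inputs can still have full norm, which gives the term $N_p/M$.

For $N_p>M$, the singularities have codimension at least two and are integrable. This alone does not give the rate $1/M$, because a single fit can still have an error of order one. The rate comes from two complementary facts:

1. If two training sets span very different subspaces, the fluctuations that $W$ induces in their fits are nearly uncorrelated (Lemma 1).
2. If independent training sets tend to span similar subspaces, a test point tends to lie close to those subspaces, so the fluctuations are small (Lemma 3).

The same distance between subspaces appears in both estimates and cancels.

## V. Comparison to Linear Regression and Gaussian Data

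Ordinary minimum-norm regression has squared bias at most $R^2|\beta|^2/M$, by Eq. (B2) below. Theorem 1(a) shows that $M+1$ random features already give the same worst-case rate.

In the units of Ref. [7], $R^2|\beta|^2\approx N_f\sigma_X^2\sigma_\beta^2$, and the ratios $\alpha_f=N_f/M$ and $\alpha_p=N_p/M$ are fixed. In the interpolation and minimal-bias regimes, the median squared bias is then at most $C\alpha_f\sigma_X^2\sigma_\beta^2$ for all bounded data. In the large-bias regime $\alpha_p<\min(1,\alpha_f)$, its worst case grows linearly in $M$.

At the threshold, a very ordinary distribution attains the worst-case order.

**Corollary 3.** *Let $x$ be uniform on $\{\pm\sigma_X/\sqrt{N_f}\}^{N_f}$, and let $\beta$ have i.i.d. $\mathcal N(0,\sigma_\beta^2)$ entries. If $N_p=M\to\infty$ and $N_f/M\to\alpha_f>1$, then, in distribution over $(W,\beta)$,*
$$\frac{B}{M\sigma_X^2\sigma_\beta^2}\longrightarrow\frac{1-1/\alpha_f}{\chi_1^2}.$$
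*If instead $N_p=M+1$, then $B$ is bounded in probability.*

The Gaussian formula of Ref. [7] gives $\sigma_X^2\sigma_\beta^2(1-1/\alpha_f)$ at the threshold. The two results do not conflict. That calculation sends $M\to\infty$ before $\lambda\to0$, whereas we remove the ridge at fixed size. The exact average then retains the contribution of very rare, nearly singular training sets.

## VI. Conclusions

For bounded inputs and linear teachers, the finiteness of the typical bias is a property of the model in two of the three regimes of Ref. [7]. In the third, it depends on the data. When $N_f\ge2M$, no width $N_p\le M$ guarantees a squared bias below order $M^{-1/2}$, while every larger width guarantees order $M^{-1}$.

The two bounds in Theorem 1(b) do not match when $N_p/N_f\to1$. We also do not treat non-Gaussian features or nonlinear teachers, and we do not determine how much ridge is needed to remove the peak.

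## Appendix A: Notational Conventions and Standard Tools

Write $N=N_p$, $r_{\mathcal D}=\beta-\hat\beta$ and $\|f\|_x^2=\mathbb E_xf(x)^2$. The average over training points is $\hat{\mathbb E}$. For matrices, $\|\cdot\|$ is the operator norm. By scaling, $W$ has standard normal entries and $R=1$. We also take $|\beta|=1$, except where $\beta$ is Gaussian.

**(T1) Second quantization [15].** A contraction $A$ of $\mathbb R^{N_f}$ defines an operator $\Gamma(A)$ on $L^2(W)$, acting as $(A\otimes I_N)^{\otimes k}$ on the $k$th Wiener chaos. The map $\Gamma$ respects products and adjoints, and $0\preceq A\preceq A'$ implies $\Gamma(A)\preceq\Gamma(A')$. For an orthogonal projector $P$, $\Gamma(P)$ is conditional expectation given $PW$.

**(T2) Talagrand's inequality [16].** Suppose that $|f|\le1$ and $\mathbb Ef^2\le v$ on a separable class, with $v\ge1/M$. Put $\Xi=\sqrt{M/v}\,\sup_f|\hat{\mathbb E}f-\mathbb Ef|$. If $\mathbb E\Xi\le C$, then $\mathbb Ee^{\Xi/C_0}\le2$ for an absolute constant $C_0$.

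**(T3) Small balls [17].** Every Gaussian vector $Y$ with $\mathbb E|Y|^2>0$, centered or not, satisfies $\mathbb P(|Y|^2\le t^2\mathbb E|Y|^2)\le Ct$.

**(T4) Kolmogorov's inequality [18].** The conjugate function $\tilde q$ of $q$ on the circle satisfies $\mathbb P_\theta(|\tilde q|>t)\le C\|q\|_{L^1}/t$. Applying this to $\gamma\cdot q$ and averaging over a standard Gaussian vector $\gamma$ extends it to vector-valued $q$, with a dimension-free constant.

**(T5) Two-sided Chevet inequality [19], with Gaussian concentration.** For fixed $S\succeq0$, with probability at least $1-2e^{-N}$, every unit vector $w$ satisfies $\big||S^{1/2}Ww|-\sqrt{\operatorname{tr}S}\big|\le C\sqrt{N\|S\|}$.

## Appendix B: Upper Bounds in Theorem 1(a)

### 1. Decomposition of the Fit

Let $V$ be the row space of $X$ and $P$ its projector. Put
$$Q=I-P,\qquad b=P\beta,\qquad h(x)=|Qx| .$$
If $Q=0$, then $\hat w=W^+\beta$ and $\hat\beta=\beta$. If $b=0$, then $\hat w=0$. In these two cases, set the quantities $\delta$ and $\varphi_j$ below to zero.

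Otherwise, the hypothesis of (a) gives $\operatorname{rank}X\le N-1$. Let $g=W^Tb/|b|$, and let $\Pi$ project $\mathbb R^N$ onto the orthogonal complement of $W^T(V\ominus b)$. Its rank is $n=N-\operatorname{rank}X+1\ge2$. The minimum-norm solution of $PW\hat w=b$ is $|b|w$, where
$$w=\Pi g/|\Pi g|^2,\qquad |w|^{-2}\sim\chi^2_n .$$
Since $\mathbb E_W|w|\le C$, the fit has a mean over $\mathcal D$ for almost every $W$. Moreover,
$$x\cdot r_{\mathcal D}=x\cdot Q\beta-\delta(x),\qquad \delta(x)=|b|\,(W^TQx)\cdot w,\tag{B1}$$
and $W^TQ$ is independent of $w$. This conditional Gaussian structure appears in Ref. [10].

To bound the first term, put $F(x)=\mathbb E[Q\beta\mid x_1=x]-\mathbb EQ\beta$. Since $Qx_1=0$, we have $x\cdot F(x)=-x\cdot\mathbb EQ\beta$. Bessel's inequality over the $M$ independent samples gives $M\,\mathbb E|F|^2\le\mathbb E|Q\beta|^2\le1$. Hence
$$\|x\cdot\mathbb E_{\mathcal D}Q\beta\|_x^2\le1/M.\tag{B2}$$

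For the second term, let $\varphi_0=1\{|w|\le1\}$ and $\varphi_j=1\{2^{j-1}<|w|\le2^j\}$ for $j\ge1$. Put $\delta^j=\varphi_j\delta$. Because $n\ge2$, we have $\mathbb E_W\varphi_j\le2\cdot4^{-j}$.

Subscripts $1,2$ will refer to two training sets, and $\Delta=\|P_1-P_2\|_F$.

### 2. Decorrelation of Two Fits

**Lemma 1.** *For fixed $\mathcal D_1,\mathcal D_2$ and $x$,*
$$|\mathbb E_W\delta_1^j\delta_2^j|\le Ch_1h_2\Big(\frac{2^{-j/2}}{1+\Delta^2}+e^{-\Delta^2/2}\Big).$$
*The last term can be omitted if both ranks are at most $N-2$.*

*Proof.* Assume $h_i|b_i|>0$, and set $f_i=\delta_i^j/(h_i|b_i|)$ and $q_i=Q_ix/h_i$. Let $\tau=\operatorname{tr}P_1P_2$ and $D=N-\tau$. Both ranks are at most $N-1$, so $D\ge1+\Delta^2/2$.

Let $P_i'$ project onto $U_i=V_i\oplus\mathbb Rq_i$, and put $A=P_1'P_2'$. Since $f_i$ depends only on $P_i'W$, we have $\mathbb Ef_1f_2=\langle f_1,\Gamma(A)f_2\rangle$. The polar decomposition gives $A=K_1^{1/2}OK_2^{1/2}$, with $O$ orthogonal, $K_1=(AA^T)^{1/2}$ and $K_2=(A^TA)^{1/2}$. Therefore
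$$|\mathbb Ef_1f_2|^2\le\langle f_1,\Gamma(K_1)f_1\rangle\,\langle f_2,\Gamma(K_2)f_2\rangle .$$
Each $K_i$ is a positive contraction on $U_i$, and $\operatorname{tr}K_i^2\le\tau+2$. We bound either factor and drop the subscript.

On $U$, put $L=I-K$. Let $\Theta$ project onto the orthogonal complement of $L^{1/2}\operatorname{span}(b,q)$, and put $K'=I-L^{1/2}\Theta L^{1/2}$. Then $K\preceq K'\preceq I$, the matrix $K'$ fixes $b$ and $q$, and $K'-K$ has rank at most two. By interlacing, the eigenvalues $c_l$ of $K'$ on $V\ominus b$ satisfy $\sum c_l^2\le\tau+2$. Let $g_l$ be the images under $W^T$ of the corresponding orthonormal eigenvectors.

The function $f$ is even in each $g_l$, so its Hermite degree in $g_l$ is zero or at least two. Let $S$ contain each $l$ independently with probability $c_l^2$. Comparing Hermite expansions term by term gives
$$\langle f,\Gamma(K)f\rangle\le\langle f,\Gamma(K')f\rangle\le\mathbb E_S\,\mathbb E\big(\mathbb E[f\mid g,W^Tq,g_S]\big)^2=\mathbb E_S\,\mathbb E\big|\mathbb E[\varphi_jw\mid g,g_S]\big|^2 .$$

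By orthogonal invariance, $\mathbb E[\varphi_jw\mid g,g_S]$ lies in the span of $g$ and $g_S$. It is orthogonal to $g_S$, and its inner product with $g$ is $p=\mathbb E[\varphi_j\mid g,g_S]$. Its squared norm is therefore $p^2/\operatorname{dist}(g,\operatorname{span}g_S)^2$. The denominator has law $\chi_m^2$, where $m=N-|S|\ge n$.

- If $m\ge3$, Hölder's inequality bounds the mean by $\|1/\chi_m^2\|_{4/3}(\mathbb Ep)^{1/4}\le C2^{-j/2}/m$.
- If $m=2$, then $n=2$ and $S$ contains every index. The mean is $\mathbb E[\varphi_j|w|^2]\le1$.

Finally, $m-n$ is a sum of independent Bernoulli variables, and $\mathbb Em\ge\max(2,D-2)$. Thus
$$\mathbb E\frac1m=\int_0^1\mathbb Eu^{m-1}du\le\int_0^1e^{-(1-u)(\mathbb Em-1)}du\le\frac1{\mathbb Em-1}\le\frac4D .$$
Also $\mathbb P(m=2)\le e^{4-D}$, and this probability vanishes if $n\ge3$. ∎

### 3. Similar Spans Force Small Test Distances

**Lemma 2.** *For every probability density $\rho$ with respect to the law of $\mathcal D$,*
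$$\|\mathbb E_\rho h\|_x^2\le\frac CM\,\mathbb E_{\rho\otimes\rho}\big[(1+\log_+\rho(\mathcal D_1))^2(1+\Delta^2)\big].$$

*Proof.* Put $\psi=\mathbb E_\rho h$, $\bar Q=\mathbb E_\rho Q$, $v=\|\psi\|_x^2$ and $u=\mathbb E_x|\bar Qx|^2$. Then $|\bar Qx|\le\psi(x)\le1$. We may assume $v\ge1/M$.

Define $\Xi$ as in (T2) for the class consisting of
$$\bar Qx\cdot Ax\ \ (\|A\|_F\le1),\qquad \psi(x)|a\cdot x|\ \ (|a|\le1),\qquad|\bar Qx|^2,\qquad\psi(x)|\bar Qx| .$$
All these functions are bounded in absolute value by $\psi$. Symmetrization and contraction for the second family, and variance bounds for the others, give $\mathbb E\Xi\le C$. So (T2) applies. Put
$$e(\mathcal D)=\sqrt{v/M}\;\Xi\,(1+\|Q-\bar Q\|_F).$$

Since $Q$ annihilates the training points, $\hat{\mathbb E}|\bar Qx|^2=\hat{\mathbb E}[\bar Qx\cdot(\bar Q-Q)x]$. Hence $u\le\mathbb E_x[\bar Qx\cdot(\bar Q-Q)x]+e$. The first term has mean zero under $\rho$, so $u\le\mathbb E_\rho e$.

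Next let $A=Q(Q-\bar Q)$. For every $x$ we have $h(x)\le|Ax|+|\bar Qx|$, and at training points $|Ax|\le|\bar Qx|$. Write $|Ax|=\sqrt{\pi/2}\,\mathbb E_\gamma|\gamma^TAx|$ with $\gamma$ standard Gaussian. Passing to the empirical average and back gives
$$\mathbb E_x[\psi h]\le2\sqrt{uv}+2e .$$
Averaging under $\rho$ yields $v\le v/2+2u+2\mathbb E_\rho e\le v/2+4\mathbb E_\rho e$. By convexity of the norm,
$$v\le\frac{64}M\Big(\mathbb E_{\rho\otimes\rho}[\Xi(\mathcal D_1)(1+\Delta)]\Big)^2 .$$

We finish with a change of measure, as in PAC-Bayesian bounds:
$$\Xi\le2C_0\log_+\rho+\Xi\,1\{\rho<e^{\Xi/2C_0}\}.$$
Under $\rho$, the last term has second moment at most $\mathbb E[\Xi^2e^{\Xi/2C_0}]\le C$. Cauchy–Schwarz completes the proof. ∎

Now let $\mathcal D_1,\mathcal D_2,x$ be independent. For an event $\mathcal A$ of training sets, define
$$I_s(\mathcal A)=\mathbb E\big[1_{\mathcal A}(\mathcal D_1)1_{\mathcal A}(\mathcal D_2)\,h_1h_2\,e^{-s\Delta^2}\big],\qquad\omega(\mathcal D_1)=\mathbb E_{\mathcal D_2}e^{-\Delta^2/4}.$$

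**Lemma 3.** *For every $\epsilon>0$ and every event $\mathcal A$,*
$$\mathbb E\frac{h_1h_2}{1+\Delta^2}\le\frac CM,\qquad I_{1/2}(\{\omega\le\epsilon\})\le\frac{C\sqrt\epsilon}M,\qquad\big\|\mathbb E_{\mathcal D}[h1_{\mathcal A}1_{\omega>\epsilon}]\big\|_x\le\frac{C\,\mathbb P(\mathcal A)^{7/8}}{\epsilon\sqrt M}.$$

*Proof.* Assume $\mathbb P(\mathcal A)>0$. For a matrix $z$, let $\phi_z(\mathcal D)\propto e^{-2s\|z-P\|_F^2}$. Choose the constant so that $\phi_z(\mathcal D_1)\phi_z(\mathcal D_2)$ equals $e^{-s\Delta^2}$ times the density at $z$ of $\mathcal N\big(\tfrac{P_1+P_2}2,\tfrac1{8s}I\big)$.

Put $m_z=\mathbb E[1_{\mathcal A}\phi_z]$ and $\rho_z=1_{\mathcal A}\phi_z/m_z$. Then $I_s(\mathcal A)=\int m_z^2\|\mathbb E_{\rho_z}h\|_x^2\,dz$. Lemma 2 gives
$$I_s(\mathcal A)\le\frac CM\,\mathbb E\Big[1_{\mathcal A}(\mathcal D_1)1_{\mathcal A}(\mathcal D_2)\,e^{-s\Delta^2}(1+\Delta^2)\,\mathbb E_z(1+\log_+\rho_z(\mathcal D_1))^2\Big],$$
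where $z$ has the Gaussian law just described.

Let $\kappa$ be the probability that a third training set lies in $\mathcal A$ and satisfies $\|P_3-P_1\|_F\le\Delta$. Write $\mathbb E_3$ for the mean conditional on that event. Restricting $m_z$ to the event and using Jensen's inequality gives
$$\log\rho_z(\mathcal D_1)\le\log\frac1\kappa+2s\,\mathbb E_3\big[\|P_3-P_1\|_F^2-2\langle z-P_1,P_3-P_1\rangle\big].$$
The last term is at most $4s\Delta^2$ plus a centered Gaussian of variance at most $2s\Delta^2$. With $\ell=1+\log(1/\kappa)$, it follows that
$$I_s(\mathcal A)\le\frac CM\,\mathbb E\big[1_{\mathcal A}(\mathcal D_1)1_{\mathcal A}(\mathcal D_2)\,(1+\Delta^2)\,e^{-s\Delta^2/2}\,\ell^2\big].\tag{B3}$$

Given $\mathcal D_1$, the definition of $\kappa$ implies $\mathbb P(\mathcal D_2\in\mathcal A,\ \kappa\le t)\le t$. Hence $\mathbb E_{\mathcal D_2}[1_{\mathcal A}\ell^8]\le C$. The three claims now follow.

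1. Take $\mathcal A$ to be everything and integrate (B3) over $0<s<1$. Use $(1+\Delta^2)^{-1}\le\int_0^1e^{-s\Delta^2}ds$ and $\int_0^1(1+\Delta^2)e^{-s\Delta^2/2}ds\le3$.
2. Take $s=1/2$, apply Cauchy–Schwarz, and use $(1+\Delta^2)^2e^{-\Delta^2/2}\le Ce^{-\Delta^2/4}$.
3. The kernel $e^{-\Delta^2/4}$ is positive semidefinite and at most one, so $\|\mathbb E_{\mathcal D}[h1_{\mathcal A}\omega]\|_x^2\le I_{1/4}(\mathcal A)$. By (B3) and Hölder's inequality in $\mathcal D_2$, this is at most $C\,\mathbb P(\mathcal A)^{7/4}/M$. Now use $1_{\omega>\epsilon}\le\omega/\epsilon$. ∎

### 4. Summation

Suppose first that $N\ge M+2$ or $N>N_f$. Every training set with $Q\ne0$ then has rank at most $N-2$. Lemmas 1 and 3 give $\mathbb E_W\|\mathbb E_{\mathcal D}\delta^j\|_x^2\le C2^{-j/2}/M$. Summing the $L^2$ norms over $j$ and using (B1)–(B2) proves $\mathbb E_WB\le C/M$.

In general, take $\epsilon=2^{-j/2}$. The same lemmas give
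$$\mathbb E_W\big\|\mathbb E_{\mathcal D}[1_{\omega\le\epsilon}\delta^j]\big\|_x^2\le C2^{-j/4}/M .$$
For the remaining training sets, use
$$|\delta^j|\le(j+1)2^jh\varphi_j+2^jh\varphi_j|\gamma|1_{|\gamma|>j+1},$$
where $\gamma=\delta/(h|b||w|)$ is standard normal and independent of $w$ for fixed $\mathcal D$ and $x$.

For the first term, fix $W$ and apply the third bound of Lemma 3 with $\mathcal A=\{\varphi_j=1\}$. By Jensen's inequality, $\mathbb E_W\mathbb P_{\mathcal D}(\mathcal A)^{7/8}\le C2^{-7j/4}$.

The second term has $L^2(W)$ norm at most $C2^{-j}h$. Apply Minkowski's inequality for each $x$, and then the same bound of Lemma 3 with $\mathcal A$ equal to everything. Together, the two terms give
$$\mathbb E_W\big\|\mathbb E_{\mathcal D}[1_{\omega>\epsilon}\delta^j]\big\|_x\le C(j+1)2^{-j/4}/\sqrt M .$$
Summing over $j$ proves $\mathbb E_W\sqrt B\le C/\sqrt M$. Markov's inequality bounds the median. ∎

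## Appendix C: Upper Bound in Theorem 1(b)

### 1. The Augmented Hessian

Fix $\lambda>0$. Put $g=W^T\beta$, $v=(1,g)$ and $T=[\beta,\ -(I-\beta\beta^T)W]$. The matrix $T$ is independent of $g$.

For $a=(1-g\cdot w,\ w)$, we have $\beta-Ww=Ta$ and $a\cdot v=1$. The ridge objective is $a^THa$, where
$$H=T^TX^TXT+\lambda\operatorname{diag}(0,I_N).$$
Minimizing subject to $a\cdot v=1$ gives
$$r_{\mathcal D}=\frac{TGv}{v^TGv},\qquad G=\frac{H^{-1}}{\operatorname{tr}H^{-1}}.\tag{C1}$$
The matrix $H$ is singular only if $X\beta=0$. In that case we define $G=e_0e_0^T$, the limit obtained by adding $\mu e_0e_0^T$ to $H$ and letting $\mu\downarrow0$. Formula (C1) still holds. In all cases, $G$ does not depend on $g$.

### 2. Averaging Poles

**Lemma 4.** *Let $\pi$ be a finite measure on pairs of matrices $(L,G)$, where $\operatorname{tr}G=1$ and either $G\succ0$ or $G=e_0e_0^T$. Put $f(g)=LG^{1/2}v/(v^TGv)$. If $\int f\,d\pi$ converges absolutely for almost every $g$, then*
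$$\mathbb P_g\Big(\Big|\int f\,d\pi\Big|>t\Big)\le\frac Ct\int\|L\|\,d\pi .$$

*Proof.* Write $g=g_1\cos\theta+g_2\sin\theta$, with $g_1,g_2$ independent standard Gaussian vectors and $\theta$ uniform. We show that, as a function of $\theta$,
$$f=p+\tilde q,\qquad\mathbb E_{g_1,g_2}\big(\|p\|_{L^1}+\|q\|_{L^1}\big)\le C\|L\|.\tag{C2}$$
For finitely supported $\pi$, the lemma then follows from (T4) and Markov's inequality. The general case follows by sampling from $\pi$, the law of large numbers and Fatou's lemma.

If $G=e_0e_0^T$, then $f$ is constant and (C2) is trivial. Otherwise put $Y=G^{1/2}v$, so that $f=LY/|Y|^2$ and $\mathbb EYY^T=G$. Choose orthonormal coordinates in which the $Y_i$ are independent.

Suppose that every $\mathbb EY_i^2\le1/4$. Split the coordinates into two groups, each with total second moment at least $1/4$. By (T3), $\mathbb P(|Y|\le t)\le Ct^2$. Hence $\mathbb E|f|\le C\|L\|$, and we take $q=0$.

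Suppose instead that $\mathbb EY_1^2>1/4$. Let $Y'=Y-Y_1e_1$ and $\eta^2=\mathbb E|Y'|^2>0$. With $F_s(u)=u/(u^2+s^2)$,
$$f=Le_1F_\eta(Y_1)+\Big[Le_1(F_{|Y'|}-F_\eta)(Y_1)+\frac{LY'}{Y_1^2+|Y'|^2}\Big].$$
The bracket has norm at most $C\|L\|$ when $|Y_1|>1/8$. On $[-1/8,1/8]$, the law of $Y_1$ has density at most $2$. Moreover,
$$\int|F_s-F_\eta|\,du=2|\log(s/\eta)|,\qquad\int\frac{s\,du}{u^2+s^2}=\pi,$$
and $\mathbb E|\log(|Y'|/\eta)|\le C$ by (T3). So the bracket has mean norm at most $C\|L\|$, and we include it in $p$.

On the circle, $Y_1=\mu+\varrho\cos(\theta-\theta_0)$. Here $\varrho^2\sim\sigma^2\chi_2^2$ and $\mu^2+\sigma^2>1/4$. With $\xi=\mu+i\eta$, the function $F_\eta(Y_1)$ is the real part of
$$\frac1{\xi+\varrho\cos(\theta-\theta_0)}=\frac1{2\sqrt{\xi^2-\varrho^2}}\sum_\pm\frac{1+\zeta e^{\pm i(\theta-\theta_0)}}{1-\zeta e^{\pm i(\theta-\theta_0)}},$$
for a suitable branch of the root and some $|\zeta|<1$. Each summand is a Poisson kernel plus or minus $i$ times its conjugate. Thus $F_\eta(Y_1)=p_1+\tilde q_1$, with
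$$\|p_1\|_{L^1}+\|q_1\|_{L^1}\le2|\mu^2-\varrho^2|^{-1/2}.$$
Integrating against the exponential law of $\varrho^2$ bounds the mean of the right side by $C$. This proves (C2). ∎

### 3. Size of the Residues

For $S\succeq0$, write $[S]=\|G^{1/2}T^TSTG^{1/2}\|$. This quantity is monotone and subadditive in $S$. Put $\epsilon_*=1/N+N/M$.

**Lemma 5.** *(i) For any fixed $X$ and $S\succeq0$, we have $\mathbb E_W[S]\le8\operatorname{tr}S$.*

*(ii) If $0<\lambda\le M$, then $\mathbb E_{\mathcal D,W}\sqrt{[\Sigma]}\le C\sqrt{\epsilon_*}$.*

*Proof of (i).* Bounding the norm by the trace, it suffices to show $\mathbb E\,u^TTGT^Tu\le4$ for $u=\beta$ and for unit vectors $u\perp\beta$. The first case is $G_{00}\le1$.

In the second case, let $\gamma=T^Tu=(0,-W^Tu)$. Projecting the direction $Xu$ out of $\mathbb R^M$ writes $H$ as $H_0$ plus a positive semidefinite matrix of rank at most one, with $H_0$ independent of $\gamma$. By adding $\mu e_0e_0^T$ and using Fatou's lemma, we may assume $H_0\succ0$.

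Let $k_0\ge\dots\ge k_N$ be the eigenvalues of $H_0^{-1}$, and let $\gamma_i$ be the coordinates of $\gamma$ in its eigenbasis. We have $H^{-1}\preceq H_0^{-1}$, and interlacing gives $\operatorname{tr}H^{-1}\ge\sum_{i\ge1}k_i$. Separating the top eigendirection gives
$$\gamma^TG\gamma\le2\gamma_0^2+2\,\frac{\sum_{i\ge1}k_i\gamma_i^2}{\sum_{i\ge1}k_i}.$$
The right side has mean at most $4$.

*Proof of (ii).* Let $\hat\Sigma=X^TX/M$. Then
$$M[\hat\Sigma]\le\frac1{\operatorname{tr}H^{-1}}\le\frac{\operatorname{tr}H}{(N+1)^2},$$
so $\mathbb E[\hat\Sigma]\le2/N$.

Let $k=C_1N$, with $C_1$ a large integer. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. Let $F$ project onto those of the first $k$ eigenvectors that have nonzero eigenvalue. Put
$$\Sigma_1=F\Sigma F,\qquad\Sigma_2=\Sigma-\Sigma_1,\qquad\hat\Sigma_2=F^\perp\hat\Sigma F^\perp .$$

*Leading directions.* Put $E=(\Sigma_1^+)^{1/2}(\Sigma-\hat\Sigma)(I+F^\perp)$. For every $u$,
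$$u^T(\Sigma_1-\hat\Sigma+\hat\Sigma_2)u=(Fu)^T(\Sigma-\hat\Sigma)(I+F^\perp)u\le\tfrac12u^T\Sigma_1u+\tfrac12|Eu|^2 .$$
Thus $A:=\Sigma_1+2\hat\Sigma_2\preceq2\hat\Sigma+E^TE$. A variance calculation gives $\mathbb E\|E\|_F^2\le4k/M$. By (i),
$$\mathbb E[A]\le C\epsilon_* .\tag{C3}$$

*Remaining directions.* Put $\tau=\operatorname{tr}\Sigma_2$ and $\vartheta=\sigma_k+1/M$. If $\tau=0$, then (C3) finishes the proof, so assume $\tau>0$. Write $a=(a_0,w)$. By (T5), with probability at least $1-2e^{-N}$,
$$a^TT^T\Sigma_2Ta\le2\sigma_ka_0^2+C(\tau+N\sigma_k)|w|^2\quad\text{for all }a.\tag{C4}$$

If $S\succeq0$ is fixed and $\operatorname{tr}S\ge k\|S\|$, then with the same probability,
$$a^TT^TSTa\ge\tfrac14(\operatorname{tr}S)|w|^2\quad\text{for all }a.\tag{C5}$$
Indeed, $Ta$ equals $-Ww$ plus a multiple of $\beta$. Projecting out $S^{1/2}\beta$ lowers the trace by at most $\|S\|$, after which (T5) applies.

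We use (C5) twice. First, $S=\sigma_kF\preceq A$ gives
$$a^TT^TATa+\tfrac NM|a|^2\ge N\vartheta|w|^2 .$$
Second, let $S$ be $\hat\Sigma_2$ with its eigenvalues capped at $\tau/(2k)$. Then
$$\operatorname{tr}S\ge\operatorname{tr}\hat\Sigma_2-\frac{k}{2\tau}\|\hat\Sigma_2\|_F^2,\qquad\operatorname{Var}(\operatorname{tr}\hat\Sigma_2)\le\frac\tau M,\qquad\mathbb E\|\hat\Sigma_2\|_F^2\le\tau\vartheta .$$
Hence $\mathbb P(\operatorname{tr}S<\tau/2)\le CN\vartheta/\tau$. When $\operatorname{tr}S\ge\tau/2$, (C5) and $A\succeq2S$ give $a^TT^TATa\ge\tau|w|^2/4$.

Define
$$J=1+\frac\tau{N\vartheta}\,1\{\operatorname{tr}S<\tau/2\},$$
so that $\mathbb EJ\le C$. Insert the two lower bounds into (C4), and use $\|G\|\le1$ and $\sigma_k\le1/k$. Outside an event of probability at most $6e^{-N}$, we obtain
$$[\Sigma]\le CJ\big([A]+\epsilon_*\big).$$
By Cauchy–Schwarz and (C3), this contributes at most $C\sqrt{\epsilon_*}$ to $\mathbb E\sqrt{[\Sigma]}$. By (i), the exceptional event contributes at most $Ce^{-N/2}\le C\sqrt{\epsilon_*}$. ∎

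### 4. Conclusion

Condition on $T$ and apply Lemma 4 to (C1), with $L=\Sigma^{1/2}TG^{1/2}$. Absolute convergence holds because $\lambda|\hat w|^2\le M$. By Lemma 5(ii),
$$\mathbb P_W(B_\lambda>t\epsilon_*)\le C/\sqrt t\qquad\text{for all }0<\lambda\le M .$$
Fatou's lemma gives the same bound for $B$. This proves the upper bound in Theorem 1(b). ∎

Taking $L=TG^{1/2}$ and using Lemma 5(i) gives a second consequence. For any fixed $\beta\neq0$ and any finitely supported measure $\pi$ of mass $q$ on training sets, the ridgeless errors satisfy
$$\mathbb P_W\Big(\Big|\int r_{\mathcal D}\,d\pi\Big|>t|\beta|\Big)\le\frac{Cq\sqrt{N_f}}t.\tag{C6}$$

## Appendix D: The Exact Law and the Lower Bounds

### 1. Proof of Theorem 2

Apply Gram–Schmidt to the columns of $W$ and then to $\beta$. This gives a uniformly distributed orthonormal frame $(u_1,\dots,u_N,u_0)$. It is independent of $\rho=u_0\cdot\beta$, and $\rho^2\sim\chi^2_{N_f-N}$.

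Put $U=[u_1,\dots,u_N]$. Almost surely, every $X_iU$ has rank $N$. Hence $X_i(\beta-\hat\beta_i)=0$ and
$$\beta-\hat\beta_i=\rho\,(u_0-Uc_i),\qquad c_i=(X_iU)^+X_iu_0 .$$
The quantity in the theorem equals $\rho^2(1+|\bar c|^2)$, where $\bar c=\sum_i\pi_ic_i$. Replacing $U$ by $UO$ for orthogonal $O$ shows that $\bar c$ is spherically symmetric.

Choose a nonzero $\nu_i$ in the row space of $X_i$ that is orthogonal to $u_2,\dots,u_N$. The first coordinate of $c_i$ is then $(\nu_i\cdot u_0)/(\nu_i\cdot u_1)$. Rotating $(u_0,u_1)$ by an independent uniform angle $\theta$ preserves the law of the frame. Conditionally on the unrotated frame, the first coordinate of $\bar c$ becomes
$$\Phi(\theta)=\sum_i\pi_i\tan(\theta-\theta_i)$$
for fixed angles $\theta_i$.

This variable is standard Cauchy [12]. Indeed, $\Phi$ is periodic, maps the upper half-plane into itself, and tends to $i$ at $i\infty$. For $t>0$, the mean of the bounded analytic function $e^{it\Phi}$ over a period is therefore $e^{-t}$.

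Spherical symmetry now gives $\mathbb Ee^{it\cdot\bar c}=e^{-|t|}$ for all $t\in\mathbb R^N$. So $\bar c$ is multivariate Cauchy, and $|\bar c|^2\overset d=\chi_N^2/\chi_1^2$. ∎

### 2. Lower Bound in Theorem 1(a)

Let $\beta=e_1$. Let $x=e_1$ with probability $1/(2M)$, and $x=0$ otherwise. The ridgeless prediction at $e_1$ is one if $e_1$ was sampled and zero if not. Its mean is at most $1/2$, so $B\ge1/(8M)$ almost surely. ∎

### 3. Lower Bound in Theorem 1(b)

Place the inputs and $\beta$ in a coordinate subspace of dimension $d=\min(N_f,2N)$, and discard the other rows of $W$. Then $(d-N)/d\ge\frac12(1-N/N_f)$. It suffices to attain each of the two terms separately.

*The term $1/N$.* Let $x$ be uniform on the $d$ coordinate vectors. The mean fit lies in the range of $W$, so $B\ge\operatorname{dist}(\beta,\operatorname{range}W)^2/d$. For unit $\beta$, the squared distance has law $\mathrm{Beta}(\frac{d-N}2,\frac N2)$. It exceeds $c(d-N)/d$ with probability at least $0.95$. Since $d\le2N$, this gives the first term.

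*The term $N/M$.* For large $K$, choose $K$ unit vectors in $\mathbb R^d$ such that any $d$ of them are linearly independent and their average outer product is at least $I/(2d)$. A random choice works with positive probability.

Let $x=su$, with $u$ uniform on these vectors and $s$ independent of $u$. Take $s=1$ with probability $\eta N/M$. Otherwise take $s=\epsilon^j$, with $j$ uniform on $\{1,\dots,K\}$. Then
$$\Sigma\succeq\frac{\eta N}{2dM}\,I.\tag{D1}$$

Call a training set *good* if its vectors $u$ are distinct, its exponents $j$ are distinct, and at most $N$ of its points have $s=1$. The probability $q$ of a bad set satisfies
$$q\le M^2/K+(e\eta)^{N+1}.$$

By Jacobi's formula [20], the least-squares fit on a good set is the average of the exact fits on its $N$-point subsets $S$, with weights proportional to $\det(Z_S)^2$. These exact fits do not depend on $\epsilon$. As $\epsilon\downarrow0$, all the weight moves to the unique subset with the $N$ largest norms. There are finitely many good sets, so their mean error converges almost surely to a vector $\bar r$ of the form in Theorem 2.

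Take $\beta$ to be standard Gaussian. By the proof of Theorem 2 and the beta bound above, with probability at least $0.9$,
$$|\bar r|^2\ge c\,\frac{d-N}d\,N\,|\beta|^2\ge\frac c2(d-N)|\beta|^2 .$$
By (C6), the bad sets contribute a vector of norm at most $Cq\sqrt d\,|\beta|$ with probability at least $0.95$, uniformly in $\epsilon$.

Choose $\eta$ to be a small absolute constant, so that $\sqrt{2N}(e\eta)^{N+1}$ is small for every $N$. Then take $K$ large, and finally $\epsilon$ small. With probability at least $0.8$ over $(\beta,W)$,
$$|\mathbb E_{\mathcal D}r_{\mathcal D}|^2\ge c'(d-N)|\beta|^2 .$$
By Fubini's theorem, this holds for some fixed $\beta\ne0$ with probability at least $0.8$ over $W$. Together with (D1), it gives $B\ge c''\frac{d-N}d\frac NM|\beta|^2$ with that probability. ∎

### 4. Proof of Corollary 3

Scale so that $\sigma_X=\sigma_\beta=1$. Then $B=|\mathbb E_{\mathcal D}r_{\mathcal D}|^2/N_f$.

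By Odlyzko's observation, a subspace of dimension $j$ contains at most $2^j$ sign vectors. Hence $\operatorname{rank}X<M$ with probability at most $2^{M-N_f}$. By (C6), the contribution of these training sets to the mean error tends to zero in probability.

Theorem 2 applies to the average over the remaining training sets. So $B/M$ has the same limit in distribution as
$$\frac{\chi^2_{N_f-M}}{N_f}\cdot\frac{1+\chi_M^2/\chi_1^2}M,$$
which is $(1-1/\alpha_f)/\chi_1^2$.

For $N_p=M+1$, Theorem 1(a) gives $\mathbb E\sqrt B\le C\sqrt{N_f/M}$, which is bounded. ∎
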